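# LOWER SEMICONTINUITY OF APPROXIMATE SOLUTION SETS AND A UNIFORM JAMES THEOREM

Claude

*Autonomous unpublished manuscript*

We ask for which ordering sets $C$ the $\varepsilon$-solution sets of multivalued vector quasiequilibrium problems are lower semicontinuous under semicontinuity assumptions alone. For $\varepsilon$-solutions defined by adding the closed $\varepsilon$-ball, this happens exactly when no point of $-\mathrm{int}C$ has a nearest point in the complement of $-\mathrm{int}C$. In a reflexive Banach space no convex $C$ has this property. We prove the converse, with a bounded convex body and with a convex cone having a bounded base, for every equivalent norm on a nonreflexive space that is not Grothendieck or that embeds in $\ell^\infty$, and for an open dense set of equivalent norms on any nonreflexive space. The main step, under the same assumptions, is a uniform form of James' theorem: there is a norming set of norm-one functionals whose supremum is strictly smaller than the norm at every nonzero point. Upper semicontinuity and farthest points are also treated.

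Keywords: Lower semicontinuity; Upper semicontinuity; $\varepsilon$-solutions; Quasiequilibrium problems; James' theorem; Reflexivity; Antiproximinal sets; Farthest points

## 1. INTRODUCTION AND PRELIMINARIES

Approximate solutions are expected to be more stable than exact ones. Anh and Khanh [2] introduced two types of $\varepsilon$-solutions for six multivalued vector quasiequilibrium problems. They proved upper semicontinuity for type 1. They obtained lower semicontinuity only for a modified map, whose value at the reference parameter is the exact solution set, and gave counterexamples for the unmodified map. Later continuity results for the unmodified map, such as [3, 18], impose concavity on the data. It is also shown in [2], with a nonconvex ordering set in $\ell^\infty$, that the two types can differ.

Here we study what this difference does for convex orderings. It restores lower semicontinuity precisely when $Y\setminus-\mathrm{int}C$ is *antiproximinal*, that is, when no point outside this set has a nearest point in it. By a theorem of Borwein and Fitzpatrick [6], this is impossible for convex $C$ in a reflexive space. In a nonreflexive space, James' theorem [14] supplies a half-space with this property, but a half-space orders by a single scalar criterion. The question is whether $C$ can be a pointed cone or a bounded set.

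Bounded examples are known in particular spaces. They follow from the antiproximinal convex bodies of [11] in $c_0$ and of [4] in spaces of continuous functions, and one is constructed in $L^1[0,1]$ in [5]. Related results, including those tied to the Radon–Nikodym property, are surveyed in [7, 8]. It is also known that in a nonreflexive space the functionals not attaining their norm are weakly dense in the dual sphere [9, 15]. This does not suffice, since a weak* cluster point of such functionals may have norm one and attain it.

We construct norming families that have no such cluster points. This gives both a cone and a bounded body in every nonreflexive space that is not Grothendieck or that embeds in $\ell^\infty$, whatever its norm. In particular, all nonreflexive separable spaces and their duals are covered. In an arbitrary nonreflexive space, the conclusion holds for an open dense set of equivalent norms.

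Throughout, $Y$ is a real Banach space with closed unit ball $B$, and $X$, $\Lambda$ are Hausdorff spaces. The three parameters of [2] are merged into $\lambda\in\Lambda$. Let $K,G:X\times\Lambda\to2^X$ and $F:X\times X\times\Lambda\to2^Y$ have nonempty values, and put $E(\lambda)=\{x\mid x\in\mathrm{cl}K(x,\lambda)\}$. An *ordering set* is a closed set $C\ne Y$ with nonempty interior. For $\varepsilon>0$ write

$$A=Y\setminus-\mathrm{int}C,\qquad D_1^\varepsilon=\{y\mid d(y,A)\le\varepsilon\},\qquad D_2^\varepsilon=A+\varepsilon B.$$

Given $D\subseteq Y$, consider the relations

(R$_1$) $F(u,z,\lambda)\cap D\ne\emptyset$;

(R$_2$) $F(u,z,\lambda)\subseteq D$.

For $r=1,2$, the problems are to find $\bar x\in E(\lambda)$ such that

(WQEP$_r$) for each $z\in K(\bar x,\lambda)$, some $u\in G(\bar x,\lambda)$ satisfies (R$_r$);

(MQEP$_r$) some $u\in G(\bar x,\lambda)$ satisfies (R$_r$) for all $z\in K(\bar x,\lambda)$;

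(SQEP$_r$) all $u\in G(\bar x,\lambda)$ and $z\in K(\bar x,\lambda)$ satisfy (R$_r$).

**Definition 1.1** ([2]) The solutions for $D=A$ are called exact. Those for $D=D_k^\varepsilon$ are the *$\varepsilon$-solutions of type $k$*, and their set is denoted by $S^{\varepsilon k}(\lambda)$.

As in [2], exact solutions are assumed to exist near the reference point $\lambda_0$. We write lsc and usc for lower and upper semicontinuous. The following conditions are imposed at all points whose parameter is $\lambda_0$.

(A$_l$) $K$ is usc with compact values and $E$ is lsc. $G$ is lsc for the W and M problems, and usc with compact values for the S problems. $F$ is lsc if $r=1$ and usc if $r=2$.

(A$_u$) $K$ is lsc, $E$ is usc and $E(\lambda_0)$ is compact. $G$ is usc with compact values for the W and M problems, and lsc for the S problems. $F$ is usc if $r=1$ and lsc if $r=2$.

**Definition 1.2** An ordering set $C$ is *lower stable* if $S^{\varepsilon2}$ is lsc at $\lambda_0$ for every $\varepsilon>0$, each of the six problems, and all data satisfying (A$_l$). It is *upper stable* if the same holds with usc and (A$_u$).

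**Example 1.1** Let $X=\{0,1\}$, $\Lambda=Y$, $K\equiv X$, $G(x,\lambda)=\{x\}$, $F(0,z,\lambda)=\{\lambda\}$ and $F(1,z,\lambda)=\{a\}$, where $a\in A$. Both (A$_l$) and (A$_u$) hold everywhere. The solution set is $\{0,1\}$ for $\lambda\in D$ and $\{1\}$ otherwise. So it is lsc everywhere only if $D$ is open, and usc everywhere only if $D$ is closed. In particular, no cone is lower stable in the analogous sense for type 1, since then $D_1^\varepsilon$ is closed, nonempty and different from $Y$.

Recall that $Y$ is a *Grothendieck space* if every weak* null sequence in $Y^*$ is weakly null. A set is *proximinal* if every point has a nearest point in it. The symbol $\overline{\mathrm{co}}$ denotes the norm-closed convex hull. Equivalent norms are topologized by uniform convergence on $B$.

Section 2 contains the uniform James theorem. Sections 3 and 4 deal with lower and upper stability. In Section 5 we give applications to nearest and farthest points.

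## 2. A UNIFORM JAMES THEOREM

We use two alternative hypotheses.

(H$_1$) There are a bounded sequence $(g_n)$ in $Y^*$ and $\theta\in[0,1)$ such that $\|g\|\ge1$ for all $g\in\mathrm{co}\{g_n\}$ and $\limsup_n|g_n(y)|\le\theta\|y\|$ for all $y\in Y$.

(H$_2$) For some infinite set $I$, $\ell^1(I)$ embeds isomorphically in $Y$ and $Y$ embeds isomorphically in $\ell^\infty(I)$.

**Theorem 2.1** *Assume* (H$_1$) *or* (H$_2$). *Then there are a bounded set $\Sigma\subseteq Y^*\setminus\{0\}$, $e\in Y$, $f_0\in Y^*$ and $c>0$ such that*

(a) $\displaystyle\sup_{s\in\Sigma}\frac{s(y)}{\|s\|}<\|y\|$ *for every $y\ne0$;*

(b) $\displaystyle\sup_{s\in\Sigma}s(y)\ge f_0(y)+c\|y\|$ *for every $y$;*

(c) $\displaystyle\inf_{s\in\Sigma}s(e)>0$.

James' theorem gives (a) for a single functional. By (b), the family here determines the norm up to a constant. We first describe the scope of the hypotheses. A renorming of the kind used in (iii) below is due to Kalenda [16].

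**Proposition 2.1** *Let $Y$ be nonreflexive.*

(i) *If $Y$ is not Grothendieck, every equivalent norm satisfies* (H$_1$).

(ii) *If $Y$ embeds in $\ell^\infty$, every equivalent norm satisfies* (H$_1$) *or* (H$_2$).

(iii) *The equivalent norms satisfying* (H$_1$) *form an open dense set.*

**Proof** (i) Take a weak* null sequence that is not weakly null. After passing to a subsequence and scaling, some norm-one $y^{**}\in Y^{**}$ satisfies $y^{**}(g_n)\ge1$ for all $n$. Thus (H$_1$) holds with $\theta=0$.

(ii) By (i) we may assume that $Y$ is Grothendieck. Then $Y^*$ is weakly sequentially complete and nonreflexive, so it contains $\ell^1$ by Rosenthal's theorem. In this subspace weak* null sequences are weakly null, hence norm null. By [12, Theorem 1], if $Y^*$ has an infinite-dimensional closed subspace containing no normalized weak* null sequence, then $Y$ contains $\ell^1$. So (H$_2$) holds with $I=\mathbb N$.

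(iii) If the norm changes by a factor between $\rho^{-1}$ and $\rho$, the sequence $(\rho g_n)$ works with $\rho^2\theta$ in place of $\theta$. This proves openness.

For density, fix an equivalent norm, $\eta>0$ and a separable nonreflexive closed subspace $Z$. The ball of $Z^*$ is weak* sequentially compact but not weakly sequentially compact, so $Z$ is not Grothendieck. As in (i), there is a weak* null sequence $(g_n)$ in $Z^*$ such that the nondecreasing numbers
$$a_m=\inf\{\|g\|\mid g\in\mathrm{co}\{g_n\mid n\ge m\}\}$$
have a positive limit. Scale so that the limit is $1+\eta/3$, and fix $m$ with $a_m\ge1$. Choose $h_k\in\mathrm{co}\{g_n\mid n\ge m+k\}$ with $\|h_k\|\le1+\eta/2$, and extend it to $Y$ with the same norm.

Take as new unit ball
$$B'=\overline{\mathrm{co}}\big((B\cap Z)\cup(1+\eta)^{-1}B\big).$$
Every convex combination of the $h_k$ has supremum at least $1$ on $B'$. The continuous seminorm $\limsup_k|h_k(\cdot)|$ vanishes on $Z$, so it is at most $(1+\eta/2)/(1+\eta)<1$ on $B'$. ∎

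The next two lemmas restate the classical arguments of James [14], Pryce [20] and Simons [21] in the form that we need.

**Lemma 2.1** *Let $(v_n)$ be bounded in $Y^*$ and $\delta>0$. There are $t_k\in\overline{\mathrm{co}}\{v_n\mid n>k\}$, $k\ge0$, such that $s=t_0$ satisfies*
$$\|s-2^{-k}t_k\|\le\|s\|-2^{-k}(\|s\|-\delta)\quad\text{for all }k.\tag{1}$$
*Consequently, for all $y\in B$ and all $k$,*
$$s(y)\le\|s\|-2^{-k}\big(\|s\|-\delta-t_k(y)\big).\tag{2}$$

**Proof** Put $s_0=0$. Given $s_{k-1}$, let
$$\alpha_k=\inf\big\{\|s_{k-1}+2^{1-k}h\|\ \big|\ h\in\mathrm{co}\{v_n\mid n\ge k\}\big\}.$$
Choose $h_k$ attaining this infimum to within $\delta4^{-k}$, and put $s_k=s_{k-1}+2^{-k}h_k$. Define $t_k=\sum_{j>k}2^{k-j}h_j$, so that $s=s_k+2^{-k}t_k$.

Since $s_k+2^{-k}h=s_{k-1}+2^{1-k}(h_k+h)/2$, the sequence $(\alpha_k)$ is nondecreasing. Its limit is $\|s\|$. As $s_k$ is the midpoint of $s_{k-1}$ and $s_{k-1}+2^{1-k}h_k$,
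$$2\|s_k\|\le\|s_{k-1}\|+\|s\|+\delta4^{-k}.$$
Hence $d_k=2^k(\|s\|-\|s_k\|)$ satisfies $d_0=\|s\|$ and $d_k\ge d_{k-1}-\delta2^{-k-1}$. Therefore $d_k\ge\|s\|-\delta$, which is (1). ∎

For a bounded sequence $\mathbf g=(g_n)$ in $Y^*$, let
$$L(\mathbf g)=\{w\in Y^*\mid \liminf_n g_n(y)\le w(y)\le\limsup_n g_n(y)\ \text{for all }y\}.$$
This set is bounded and contains the weak* cluster points of $\mathbf g$. We call $\mathbf g'$ *subordinate* to $\mathbf g$ if $g'_k\in\overline{\mathrm{co}}\{g_n\mid n\ge k\}$ for all $k$. The relation is transitive, holds for subsequences, and implies $L(\mathbf g')\subseteq L(\mathbf g)$.

**Lemma 2.2** *Let $a\in Y^*$ and let $\mathbf g$ be bounded. Assume that $\|a+g-w\|\ge\beta>\|a\|$ for all $g\in\overline{\mathrm{co}}\{g_n\}$ and $w\in L(\mathbf g)$. Then there are $g\in\overline{\mathrm{co}}\{g_n\}$ and a sequence $\mathbf g'$ subordinate to $\mathbf g$ such that, for every $w\in L(\mathbf g')$, the functional $a+g-w$ does not attain its norm.*

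**Proof** Let $V$ be the closed span of $a$ and the $g_n$. Let $(u_j)$ list a countable dense subset of $V$, each element infinitely often. We construct nested subsequences $\mathbf g^j$, starting with $\mathbf g^0=\mathbf g$. Put
$$m_j=\sup\{\|u_j-w\|\mid w\in L(\mathbf g^{j-1})\}.$$
Choose $w\in L(\mathbf g^{j-1})$ and $y\in B$ with $(u_j-w)(y)>m_j-1/j$. Let $\mathbf g^j$ be a subsequence of $\mathbf g^{j-1}$ whose values at $y$ converge to $\liminf_n g_n^{j-1}(y)$. Then every $w'\in L(\mathbf g^j)$ has $w'(y)\le w(y)$, and so
$$m_j-1/j<\|u_j-w'\|\le m_j.$$
Replace $\mathbf g$ by the diagonal subsequence. By density and homogeneity,
$$\|u-\rho w\|\ \text{ is independent of }w\in L(\mathbf g),\quad\text{for }u\in V,\ \rho\ge0.\tag{3}$$

Fix $w_0\in L(\mathbf g)$. Apply Lemma 2.1 to $v_n=a+g_n-w_0$ with $\delta=(\beta-\|a\|)/2$. Write $t_k=a+g'_k-w_0$, $g=g'_0$ and $\mathbf g'=(g'_k)_{k\ge1}$.

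Let $w\in L(\mathbf g')$. By (3), inequality (1), and hence (2), remains true when $w_0$ is replaced by $w$ in $s$ and in all $t_k$. After this replacement, each $y\in B$ satisfies
$$\liminf_k t_k(y)\le\|a\|<\|s\|-\delta.$$
So (2) gives $s(y)<\|s\|$. ∎

**Proof of Theorem 2.1 under (H$_1$)** The point is that the index $k$ in (2) can be chosen from $y$ alone.

Fix norm-one $e\in Y$ and $e^*\in Y^*$ with $e^*(e)=1$. After passing to a subsequence and possibly replacing $(g_n)$ by $(-g_n)$, assume that $g_n(e)\ge0$ for all $n$. Let $w$ be a weak* cluster point of $(g_n)$, and put
$$\delta=\frac{1-\theta}5,\qquad P=\Big\{f\in Y^*\ \Big|\ \big\|f-\tfrac{2\delta}3e^*\big\|\le\tfrac\delta3\Big\}.$$
For every $f\in P$ and every subsequence $(g_{m_n})$, apply Lemma 2.1 to $v_n=f+g_{m_n}$. Let $\Sigma$ be the set of the resulting functionals $s$. They satisfy
$$1-\delta\le\|s\|\le M:=\delta+\sup_n\|g_n\|,\qquad s(e)\ge\delta/3.$$
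This gives (c).

Let $\|y\|=1$. Choose $k$ with $g_n(y)\le\theta+\delta$ for all $n>k$. Whatever $f$ and the subsequence are, $t_k(y)\le\theta+2\delta$. By (2),
$$s(y)\le\|s\|-2^{-k}(1-\theta-4\delta)=\|s\|-2^{-k}\delta.$$
Thus $s(y)/\|s\|\le1-2^{-k}\delta/M$ for all $s\in\Sigma$, which proves (a).

Finally, given $y$ and $\eta>0$, there is a subsequence with $g_{m_n}(y)>w(y)-\eta$ for all $n$. For each $f\in P$, the corresponding $s$ has $s(y)\ge f(y)+w(y)-\eta$. Hence (b) holds with $f_0=w+\frac{2\delta}3e^*$ and $c=\delta/3$. ∎

**Proof of Theorem 2.1 under (H$_2$)** Lemma 2.2 gives no uniform estimate. We therefore build into each functional its own member of a weak* null family, so that at each point only finitely many functionals come close to their norms.

*Step 1. An almost isometric copy of $\ell^1(I)$.* We use James' distortion argument [13]. Let $J:\ell^1(I)\to Y$ be an embedding. For $N\subseteq I$ with $|N|<|I|$, let $m(N)$ be the infimum of $\|Jx\|$ over finitely supported unit vectors $x$ vanishing on $N$. Choose $N_0$ with $\frac87m(N_0)>\sup_Nm(N)$.

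Take a maximal disjointly supported family of such vectors that vanish on $N_0$ and satisfy $\|Jx\|\le\frac87m(N_0)$. It has cardinality $|I|$. Otherwise the union of $N_0$ and the supports would be an admissible $N$, and the family could be enlarged.

Relabel the vectors $Jx/m(N_0)$ as $e$ and $e_{ijm}$, where $i\in I$ and $j,m\in\mathbb N$. Their norms are at most $8/7$. The norm of any finite linear combination of them is at least the $\ell^1$ norm of its coefficients.

*Step 2. Auxiliary functionals.* Let $r_{ij}$ be the coordinate functions on $\{-1,1\}^{I\times\mathbb N}$, with the uniform product probability $\mu$. Since $L^\infty(\mu)$ is $1$-injective, there is an operator $T:Y\to L^\infty(\mu)$ with $\|T\|\le1$, $Te=0$ and $Te_{ijm}=r_{ij}$. As in standard proofs of the Josefson–Nissenzweig theorem, put $\tau_{ij}(y)=\int r_{ij}\,Ty\,d\mu$. Then
$$\tau_{ij}(e)=0,\qquad\tau_{ij}(e_{ijm})=1,\qquad\sum_{i,j}\tau_{ij}(y)^2\le\|y\|^2.\tag{4}$$

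By the Hahn–Banach theorem there are $g_n\in Y^*$ with $\|g_n\|\le\frac12$, $g_n(e)=0$ and
$$g_n(e_{ijm})=\tfrac12\ \text{ if }n\le m,\qquad g_n(e_{ijm})=-\tfrac12\ \text{ if }n>m.$$
For $g\in\mathrm{co}\{g_n\}$ and $w\in L(\mathbf g)$, we have $(\tau_{ij}+g-w)(e_{ijm})=2$ when $m$ is large. Thus $\|\tau_{ij}+g-w\|\ge7/4$.

The embedding of $Y$ in $\ell^\infty(I)$ provides $c_0>0$ and functionals $\varphi_i$, $i\in I$, of norm at most one with $\sup_i\varphi_i(y)\ge c_0\|y\|$. Take a norm-one $e^*$ with $e^*(e)=\|e\|$, and put
$$f_i=\tfrac16e^*+\tfrac1{12}\varphi_i,\qquad a_{ij}=f_i+\tau_{ij}.$$
Then $\|f_i\|\le\frac14$, and
$$\|a_{ij}+g-w\|\ge\tfrac32>\tfrac54\ge\|a_{ij}\|\quad\text{for }g\in\overline{\mathrm{co}}\{g_n\},\ w\in L(\mathbf g).\tag{5}$$

*Step 3. The family $\Sigma$.* Fix $i$ and put $\mathbf g^0=\mathbf g$. For $j=1,2,\dots$, apply Lemma 2.2 to $a_{ij}$ and the shifted sequence $(g^{j-1}_{n+j})_n$. This is allowed because (5) passes to subordinate sequences. We obtain $u_j\in\overline{\mathrm{co}}\{g_n^{j-1}\mid n>j\}$ and $\mathbf g^j$ subordinate to $\mathbf g^{j-1}$, such that $a_{ij}+u_j-w$ does not attain its norm for any $w\in L(\mathbf g^j)$.

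Let $w$ be a weak* cluster point of $(u_j)$. For $j>k$ we have $u_j\in\overline{\mathrm{co}}\{g_n^k\mid n>j\}$. Hence $w\in L(\mathbf g^k)$ for every $k$. Therefore none of the functionals
$$s_{ij}=f_i+\tau_{ij}+u_j-w$$
attains its norm. Do this for each $i$, and let $\Sigma=\{s_{ij}\}$.

*Step 4. Verification.* We have $\frac32\le\|s_{ij}\|\le\frac94$ and $s_{ij}(e)=f_i(e)\ge\|e\|/12$. This gives (c).

Let $\|y\|=1$. By (4), $|\tau_{ij}(y)|\le\frac18$ for all but finitely many pairs $(i,j)$. For such pairs,
$$\frac{s_{ij}(y)}{\|s_{ij}\|}\le\frac23\Big(\frac14+\frac18+1\Big)=\frac{11}{12}.$$
For each of the finitely many other pairs the quotient is less than one. This proves (a).

Finally, fix $i$ and $y$. By (4), $\tau_{ij}(y)\to0$ as $j\to\infty$. By the choice of $w$, $\limsup_j(u_j-w)(y)\ge0$. So $\sup_js_{ij}(y)\ge f_i(y)$, and (b) holds with $f_0=e^*/6$ and $c=c_0/12$. ∎

## 3. LOWER SEMICONTINUITY OF THE $\varepsilon$-SOLUTION SETS

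We first translate lower stability into geometry.

**Proposition 3.1** *An ordering set $C$ is lower stable if and only if $A$ is antiproximinal.*

**Proof** Suppose that $y\notin A$ has a nearest point $a\in A$. Put $\varepsilon=\|y-a\|/2$ and $y_t=a+t(y-a)$. Then $d(y_t,A)=2t\varepsilon$ for $t\in[0,1]$. So $y_{1/2}\in D_2^\varepsilon$, while $y_t\notin D_2^\varepsilon$ for $t>1/2$. Thus $D_2^\varepsilon$ is not open, and $C$ is not lower stable by Example 1.1.

Conversely, let $A$ be antiproximinal. Then $D_2^\varepsilon=\{y\mid d(y,A)<\varepsilon\}$ is open. Let $R$ be the set of triples $(u,z,\lambda)$ satisfying (R$_r$). By the assumption on $F$, each point of $R$ with parameter $\lambda_0$ is interior to $R$.

Let $x_0\in S^{\varepsilon2}(\lambda_0)$. We claim that the quantified condition defining the problem holds for all $(x,\lambda)$ near $(x_0,\lambda_0)$.

For (WQEP$_r$), each $z\in K(x_0,\lambda_0)$ gives an open box $U_z\times V_z\times W_z\subseteq R$ with $z\in V_z$, $\lambda_0\in W_z$ and $U_z\cap G(x_0,\lambda_0)\ne\emptyset$. Finitely many $V_z$ cover $K(x_0,\lambda_0)$. For $(x,\lambda)$ near $(x_0,\lambda_0)$ they also cover $K(x,\lambda)$, the set $G(x,\lambda)$ meets the corresponding $U_z$, and $\lambda$ lies in the corresponding $W_z$.

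For (MQEP$_r$) and (SQEP$_r$), the set $R$ contains a compact product $G_0\times K(x_0,\lambda_0)\times\{\lambda_0\}$. Here $G_0$ is a single point of $G(x_0,\lambda_0)$ or the whole of it, respectively. This product lies in an open box contained in $R$, and the claim follows from the assumptions on $G$ and $K$.

Since $E$ is lsc, $E(\lambda)$ meets any given neighborhood of $x_0$ for $\lambda$ near $\lambda_0$. By the claim, so does $S^{\varepsilon2}(\lambda)$. ∎

**Lemma 3.1** *Let $\Gamma$ be a nonempty set of norm-one functionals such that $\psi(y):=\sup_{\ell\in\Gamma}\ell(y)<\|y\|$ for all $y\ne0$. Then $\{\psi\ge\rho\}$ is antiproximinal for every $\rho\in\mathbb R$.*

**Proof** Let $\psi(y)<\rho$. The set contains each half-space $\{\ell\ge\rho\}$, $\ell\in\Gamma$, whose distance from $y$ is $\rho-\ell(y)$. So its distance from $y$ is at most $\rho-\psi(y)$. But each of its points $a$ satisfies
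$$\|a-y\|>\psi(a-y)\ge\psi(a)-\psi(y)\ge\rho-\psi(y).\qquad∎$$

**Theorem 3.1**

(i) *If $Y$ is reflexive, no convex ordering set is lower stable.*

(ii) *If $Y$ satisfies* (H$_1$) *or* (H$_2$), *then it contains a lower stable convex cone with a bounded base, and a lower stable bounded symmetric convex body.*

**Proof** (i) By the Swiss cheese lemma of [6], if $U\ne Y$ is a nonempty open convex subset of a reflexive space, then the points of a dense $G_\delta$ subset of $U$ have nearest points in $Y\setminus U$. Apply this to $U=-\mathrm{int}C$ and use Proposition 3.1.

(ii) Take $\Sigma$ from Theorem 2.1. Put $\Gamma=\{s/\|s\|\mid s\in\Sigma\}$, $\psi=\sup_{\ell\in\Gamma}\ell$ and
$$C=\{y\mid s(y)\ge0\ \text{for all }s\in\Sigma\}.$$
The function $\psi$ is continuous and sublinear, and $\psi(-e)<0$ by (c). Hence $-\mathrm{int}C=\{\psi<0\}\ne\emptyset$ and $A=\{\psi\ge0\}$. By (a), Lemma 3.1 and Proposition 3.1, $C$ is lower stable. Applying (b) at $-y$ gives $c\|y\|\le f_0(y)$ for $y\in C$. So $C\cap\{f_0=1\}$ is a bounded base.

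Next, $p(y)=\sup_{\ell\in\Gamma}|\ell(y)|$ is an equivalent norm by (b). By (a), $p(y)<\|y\|$ for $y\ne0$. Lemma 3.1, applied to $\Gamma\cup-\Gamma$, shows that $\{p\ge1\}$ is antiproximinal. Thus the body $\{p\le1\}$ is lower stable. ∎

Theorem 3.1 and Proposition 2.1 give two characterizations of reflexivity.

**Corollary 3.1** *Let $Y$ be isomorphic to a subspace of $\ell^\infty$, for instance separable or dual to a separable space. The following are equivalent:*

(a) *$Y$ is not reflexive;*

(b) *some convex cone with a bounded base is lower stable;*

(c) *some nonempty bounded open convex set has an antiproximinal complement.*

**Corollary 3.2** *Let $Y$ be any Banach space. The set of equivalent norms for which* (b) *above holds is empty if $Y$ is reflexive, and contains an open dense set otherwise. The same is true for* (c).

**Remark 3.1** Theorem 3.1(ii) also covers every equivalent norm on $\ell^\infty(I)$, $I$ infinite, and on $\ell^\infty/c_0$, since these spaces satisfy (H$_2$). We do not know whether its conclusion holds for every nonreflexive space with its given norm. A counterexample would have to be a Grothendieck space failing (H$_2$), with a norm from the nowhere dense set on which (H$_1$) fails.

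The following example shows that a standard cone can be lower stable, and that the property depends on the norm.

**Example 3.1** Let $Y=C[0,1]$ and let $C$ be the cone of nonnegative functions, so that $A=\{y\mid\max y\ge0\}$. For the supremum norm, a nearest point is obtained by adding a constant. Hence $C$ is not lower stable.

Now put $\nu(y)=\int_0^{1/2}y-\int_{1/2}^1y$ and, for $\eta>0$,
$$|y|=\|y-\eta\nu(y)\mathbf 1\|_\infty.$$
The unit ball is $\{b+\eta\nu(b)\mathbf 1\mid\|b\|_\infty\le1\}$. Every point evaluation has norm $1+\eta$. Since $\nu(b)<1$ whenever $\|b\|_\infty\le1$, we have $\max y<(1+\eta)|y|$ for $y\ne0$. By Lemma 3.1 and Proposition 3.1, $C$ is lower stable for this norm.

## 4. UPPER SEMICONTINUITY OF THE $\varepsilon$-SOLUTION SETS

By [2, Theorems 3.1 and 3.3], $S^{\varepsilon1}$ is usc at $\lambda_0$ under (A$_u$). Since $D_1^\varepsilon=\mathrm{cl}D_2^\varepsilon$, Example 1.1 shows that $C$ is upper stable exactly when the two types always coincide, that is, when $A$ is proximinal. We now determine the convex cones for which this holds in every equivalent norm. A related construction of nonremotal convex sets appears in [19].

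**Theorem 4.1** *Let $C\ne Y$ be a closed convex cone, $e\in\mathrm{int}C$ and*
$$Q=\{\ell\in Y^*\mid\ell\ge0\text{ on }C,\ \ell(e)=1\}.$$
*Then $C$ is upper stable for every equivalent norm if and only if $Y$ is reflexive and $Q$ is norm compact.*

**Proof** The set $Q$ is nonempty, closed and bounded. By separation, $A=\bigcup_{\ell\in Q}\{\ell\ge0\}$. So, for any equivalent norm and $y\notin A$,
$$d(y,A)=\inf_{\ell\in Q}\frac{-\ell(y)}{\|\ell\|}.$$
If $Q$ is compact, the infimum is attained. If $Y$ is also reflexive, the corresponding half-space contains a nearest point. This proves sufficiency.

For necessity, put $q(y)=\max_{\ell\in Q}|\ell(y)|$. The point $-e$ has a nearest point in $A$ exactly when $q$ attains its supremum on the unit ball. So $q$ does this for every equivalent norm.

We claim that no set $S_M=\{y\in MB\mid q(y)\ge1\}$ contains a basic sequence. Otherwise, rescaling gives a bounded basic sequence $(x_n)$ with $q(x_n)=n/(n+1)$. Each point of $H=\overline{\mathrm{co}}\{\pm x_n\}$ has the form $\sum c_nx_n$ with $\sum|c_n|\le1$. Hence $q<1$ on $H$.

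Choose $\delta>0$ with $q\le\frac12$ on $\delta B$, and let $B'=\overline{\mathrm{co}}(H\cup\delta B)$. The supremum of $q$ on $B'$ is $1$. A maximizer would be a limit of points $\rho_kh_k+(1-\rho_k)b_k$ with $h_k\in H$, $b_k\in\delta B$ and $\rho_k\to1$. It would therefore lie in $H$, which is impossible. The claim is proved.

By the Kadec–Pełczyński criterion [1, Theorem 1.5.6], a bounded set that is bounded away from $0$ and contains no basic sequence has a weakly compact weak closure not containing $0$. For large $M$, the set $S_M$ contains a ball, so $Y$ is reflexive.

The criterion also shows that $q(y_n)\to0$ for every weakly null sequence $(y_n)$. Thus the evaluation operator $Y\to\ell^\infty(Q)$ is compact, and so is its adjoint. The image of the dual unit ball under the adjoint contains $Q$. Hence $Q$ is compact. ∎

## 5. APPLICATIONS

### 5.1. Nearest points

The complement of the open unit ball is always proximinal. In a non-Grothendieck space, an arbitrarily small convex enlargement of the ball destroys all nearest points.

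**Proposition 5.1** *Assume that $Y$ is not Grothendieck, and let $\eta\in(0,1)$. There is a norm $p$ with $(1-\eta)\|\cdot\|\le p\le\|\cdot\|$ such that $\{p\ge1\}$ is antiproximinal in the original norm.*

**Proof** Take $(g_n)$ as in (H$_1$) with $\theta=0$, and let $0<\delta<1/4$. For $\|f\|\le1-4\delta$, the function
$$\Phi(\rho)=\lim_m\ \inf\big\{\|f+\rho g\|\ \big|\ g\in\mathrm{co}\{g_n\mid n\ge m\}\big\}$$
is Lipschitz, and $\Phi(0)<1<\Phi(2)$. Choose $\rho\in(0,2)$ with $\Phi(\rho)=1$.

For each $m$ so large that the infimum is at least $1-\delta$, choose $h_n\in\mathrm{co}\{g_k\mid k\ge m+n\}$ with $\|f+\rho h_n\|\le1+\delta$. Lemma 2.1, applied to $(f+\rho h_n)$, gives $s=s_{f,m}$ with $1-\delta\le\|s\|\le1+\delta$.

Let $\|y\|=1$, and choose $k$ with $2|g_n(y)|\le\delta$ for $n>k$. By (2), $|s(y)|\le\|s\|-2^{-k}\delta$ for all $f$ and $m$. Also, $s_{f,m}\to f$ weak* as $m\to\infty$. Hence $p=\sup_{f,m}|s_{f,m}(\cdot)|/\|s_{f,m}\|$ satisfies
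$$\frac{1-4\delta}{1+\delta}\|y\|\le p(y)<\|y\|\qquad(y\ne0).$$
Take $\delta$ small and apply Lemma 3.1. ∎

### 5.2. Farthest points

Lau [17] proved that a nonempty weakly compact set has farthest points from all points of a dense $G_\delta$ set. Deville and Zizler [10] characterized weak compactness of closed bounded convex sets by such dense existence in every equivalent norm. To characterize reflexivity, existence from a single point is enough.

**Corollary 5.1** *A Banach space is reflexive if and only if, for every equivalent norm, every nonempty closed bounded convex set has a farthest point from at least one point of the space.*

**Proof** Necessity is Lau's theorem. If $Y$ is not reflexive, use Proposition 2.1(iii) to choose a norm satisfying (H$_1$), with unit ball $B$. Let $\Gamma$ and $p$ be as in the proof of Theorem 3.1. For every $y\in Y$,
$$\sup_{b\in B}p(y-b)=\sup_{\ell\in\Gamma}\big(|\ell(y)|+1\big)=p(y)+1.$$
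But $p(y-b)\le p(y)+p(b)<p(y)+1$ for each $b\in B$. So, in the norm $p$, the set $B$ has no farthest point from any point. ∎

## References

[1] F. Albiac and N.J. Kalton (2006). *Topics in Banach Space Theory*, Springer, New York.

[2] L.Q. Anh and P.Q. Khanh (2008). Semicontinuity of the approximate solution sets of multivalued quasiequilibrium problems, *Numer. Funct. Anal. Optim.*, **29**, 24-42.

[3] L.Q. Anh, P.Q. Khanh and T.N. Tam (2012). On Hölder continuity of approximate solutions to parametric equilibrium problems, *Nonlinear Anal.*, **75**, 2293-2303.

[4] V.S. Balaganskii (1996). Antiproximinal sets in spaces of continuous functions, *Math. Notes*, **60**, 485-494.

[5] V.S. Balaganskii (2012). On convex closed bounded bodies without farthest points such that the closure of their complement is antiproximinal, *Proc. Steklov Inst. Math.*, **277**, Suppl. 1, 48-54.

[6] J.M. Borwein and S. Fitzpatrick (1989). Existence of nearest points in Banach spaces, *Canad. J. Math.*, **41**, 702-720.

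[7] S. Cobzaş (1999). Antiproximinal sets in Banach spaces, *Acta Univ. Carolin. Math. Phys.*, **40**, no. 2, 43-52.

[8] S. Cobzaş (2005). Geometric properties of Banach spaces and the existence of nearest and farthest points, *Abstr. Appl. Anal.*, **2005**, 259-285.

[9] G. Debs, G. Godefroy and J. Saint Raymond (1995). Topological properties of the set of norm-attaining linear functionals, *Canad. J. Math.*, **47**, 318-329.

[10] R. Deville and V. Zizler (1988). Farthest points in w*-compact sets, *Bull. Austral. Math. Soc.*, **38**, 433-439.

[11] M. Edelstein and A.C. Thompson (1972). Some results on nearest points and support properties of convex sets in $c_0$, *Pacific J. Math.*, **40**, 553-560.

[12] J. Hagler and W.B. Johnson (1977). On Banach spaces whose dual balls are not weak* sequentially compact, *Israel J. Math.*, **28**, 325-330.

[13] R.C. James (1964). Uniformly non-square Banach spaces, *Ann. of Math.*, **80**, 542-550.

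[14] R.C. James (1972). Reflexivity and the sup of linear functionals, *Israel J. Math.*, **13**, 289-300.

[15] M. Jiménez Sevilla and J.P. Moreno (1998). A note on norm attaining functionals, *Proc. Amer. Math. Soc.*, **126**, 1989-1997.

[16] O.F.K. Kalenda (2007). (I)-envelopes of unit balls and James' characterization of reflexivity, *Studia Math.*, **182**, 29-40.

[17] K.S. Lau (1975). Farthest points in weakly compact sets, *Israel J. Math.*, **22**, 168-174.

[18] X.B. Li and S.J. Li (2011). Continuity of approximate solution mappings for parametric equilibrium problems, *J. Global Optim.*, **51**, 541-548.

[19] M. Martín and T.S.S.R.K. Rao (2010). On remotality for convex sets in Banach spaces, *J. Approx. Theory*, **162**, 392-396.

[20] J.D. Pryce (1966). Weak compactness in locally convex spaces, *Proc. Amer. Math. Soc.*, **17**, 148-155.

[21] S. Simons (1972). A convergence theorem with boundary, *Pacific J. Math.*, **40**, 703-708.
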